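# Dimension-Free Rates for Indefinite Dot Product Kernel Networks with Dependent Sampling: A Threshold at Gevrey Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the coefficient regularized kernel network with a continuous kernel $g(\langle x,x'\rangle)$, $g(1)=1$, on unit spheres of arbitrary dimension. The samples are α-mixing with polynomial decay and the target satisfies the usual prior condition. Sun and Wu obtained polynomial learning rates under a summability condition on the singular functions of the kernel. We determine, up to a borderline case, how far this condition can be relaxed. The worst-case error over all dimensions decays polynomially if $g$ is Gevrey of some order less than two near $[-1,1]$, and only if $g$ is Gevrey of order two on $(-1,1)$. For the fractional power and ReLU kernels it lies between two negative powers of $\log m$, where $m$ is the sample size. The lower bounds hold for every nonrandom regularization parameter and use strictly stationary samples in dimension $O(\log^2m)$.

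**Keywords:** Kernel network; indefinite kernel; α-mixing condition; lower bound; Gevrey class.

## 1 Introduction

This paper asks which indefinite dot product kernels keep a polynomial, capacity independent learning rate when the samples are strongly mixing.

Let $X$ be the unit sphere of $\mathbb R^n$ and $\rho$ a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. The kernel is
$$K(x,x')=g(\langle x,x'\rangle),\qquad g\in C[-1,1],\quad g(1)=1 .$$
Given samples $z_i=(x_i,y_i)$, each with law $\rho$, put $f_{\mathbf c}=\sum_{i=1}^mc_iK(\cdot,x_i)$. The kernel network is
$$f_{\mathbf z}=f_{\mathbf c_{\mathbf z}},\qquad \mathbf c_{\mathbf z}=\arg\min_{\mathbf c\in\mathbb R^m}\ \frac1m\sum_{i=1}^m(y_i-f_{\mathbf c}(x_i))^2+\lambda m\sum_{i=1}^mc_i^2 .\tag{1.1}$$

For two σ-fields let $\alpha(\mathcal J,\mathcal D)=\sup_{A\in\mathcal J,A'\in\mathcal D}|P(A\cap A')-P(A)P(A')|$. We fix $a,t>0$ and require
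$$\alpha_i=\sup_{k\ge1}\alpha\big(\sigma(z_1,\dots,z_k),\ \sigma(z_{k+i},z_{k+i+1},\dots)\big)\le a\,i^{-t},\qquad i\ge1.\tag{1.2}$$
Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$, and let $\|\cdot\|$ be the norm of that space. We fix $\beta>0$ and make the assumption of [17] on the target.

**Prior Condition.** $f_\rho=|L_K|^\beta h_\rho$ with $\|h_\rho\|\le1$.

Call a problem *admissible* if it satisfies (1.2), the Prior Condition and $\mathbb Ey^2\le1$. Its dimension $n$ is arbitrary. Fix $0<\eta<1/12$. The *worst-case error* $\mathcal R_m(g)$ is the infimum of all $\varepsilon$ such that every admissible problem has a $\lambda>0$ for which $\|f_{\mathbf z}-f_\rho\|\le\varepsilon$ with confidence $1-\eta$.

With independent samples, every bounded continuous kernel has a capacity independent polynomial rate [16]. Faster rates were obtained in [8, 19], and for distribution regression in [12]. They rest on the *Kernel Condition*, which in our symmetric setting reads $\kappa^2=\sup_x\sum_l\sigma_l\varphi_l^2(x)<\infty$, where $\sigma_l,\varphi_l$ are the singular values and functions of $L_K$. Under the same condition Sun and Wu [17] proved polynomial rates for samples satisfying (1.2). Related work on dependent data uses positive definite kernels [18], stronger notions of mixing [4], or real-valued observations and a continuity condition [6].

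For positive definite $K$ we have $\kappa=1$. In general, a bound on $\kappa$ that is free of $n$ forces $g$ to be analytic in the unit disc (Remark 5.4). This excludes steep sigmoid kernels, and also the fractional power kernel of [11], one of the applications cited in [17]. To our knowledge it was not known whether such kernels really behave worse. We prove the following, for all $a,t,\beta>0$.

* If $g$ is Gevrey of some order $\nu<2$ near $[-1,1]$, then $\mathcal R_m(g)$ decays polynomially.
* If $\mathcal R_m(g)$ decays polynomially, then $g$ is Gevrey of order $2$ on $(-1,1)$. Thus $g\in C^\infty$ is not enough, however large $t$ is.
* For $g(s)=\operatorname{sgn}(s)|s|^p$ with $0<p<1$, we have $\mathcal R_m(g)\ge c(\log m)^{-2p-1}$ for large $m$.

Section 2 constructs the mixing sequence behind the lower bound. Section 3 proves the uniform approximation result behind the upper bound. Section 4 gives the two error bounds, and Section 5 derives the learning rates. The constants $c,C,C_0,\dots$ and the meaning of "large $m$" may depend on $g,a,t,\beta,\eta$ and on other parameters declared fixed. They never depend on $n$ or on the problem.

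## 2 A mixing sequence of orthogonal binary vectors

The following proposition shows that mixing can coexist with an exact relation between all pairs of samples, in a space of very small dimension.

**Proposition 2.1.** *For large $m$ there are an integer $d$ with $\log_2m\le d\le C_0\log^2m$ and a strictly stationary sequence $(u_i,v_i)\in\mathbb F_2^d\times\mathbb F_2^d$ such that*

(i) *its mixing coefficients satisfy $\alpha_i\le ai^{-t}$ for all $i\ge1$;*

(ii) *for distinct $i,j,l$, the laws of $(u_i,u_j,u_l)$ and of $(v_i,v_j,v_l)$ are within $1/m$ of the uniform law in total variation;*

(iii) *with probability at least $1-1/m$, $u_i\cdot v_j=0$ for all $i,j\le m$.*

A *flag* is a chain of subspaces $0=V_0\subset V_1\subset\dots\subset V_d=\mathbb F_2^d$ with $\dim V_i=i$. To *refresh* an index $1\le i<d$ is to replace $V_i$ by a uniform choice among the three $i$-dimensional spaces between $V_{i-1}$ and $V_{i+1}$. This preserves the uniform law on flags. In $L^2$ of that law, the transition operator $P_i$ is the orthogonal projection onto the functions that do not depend on $V_i$. Refreshes of nonadjacent indices commute.

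Call a finite sequence of indices a *sweep* if every index occurs in it and, after the last occurrence of any $i$, each of $i-1$ and $i+1$ occurs at most once. The next lemma combines the angle criterion for a spectral gap [7, 10] with the detectability lemma [1], in the form proved in [2].

**Lemma 2.2.** *If $i_1,\dots,i_N$ is a sweep and $f$ has mean zero, then $\|P_{i_N}\cdots P_{i_1}f\|_2\le\theta\|f\|_2$, where $\theta=\sqrt{72/73}$.*

*Proof.* Put $R_i=I-P_i$ and $R=\sum_iR_i$. Given all the other subspaces, $(V_i,V_{i+1})$ is a uniform incident point-line pair in the Fano plane. The incidence matrix $M$ of that plane satisfies $M^\top M=2I+\mathbf 1\mathbf 1^\top$. So a function of the point and a function of the line have correlation at most $q=\sqrt2/3$, and the nonzero spectrum of $R_i+R_{i+1}$ lies in $[1-q,2]$. Hence $(R_i+R_{i+1})^2\ge(1-q)(R_i+R_{i+1})$, that is,
$$R_iR_{i+1}+R_{i+1}R_i\ge-q(R_i+R_{i+1}).$$
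Since $R_iR_k\ge0$ for $|i-k|\ge2$, we obtain $R^2\ge(1-2q)R\ge R/18$. Any two flags are connected by changes of single subspaces, so the null space of $R$ consists of the constants. Thus $\|f\|_2^2\le18\sum_i\|R_if\|_2^2$ whenever $f$ has mean zero.

Let $f_0=f$ and $f_k=P_{i_k}f_{k-1}$. Let $\delta_i=\|f_k-f_{k-1}\|_2$, where $k$ is the position of the last occurrence of $i$, and set $\delta_0=\delta_d=0$. By Pythagoras, $\sum_i\delta_i^2\le\|f\|_2^2-\|f_N\|_2^2$.

At the last occurrence of $i$ we have $R_if_k=0$. A later nonadjacent projection does not increase $\|R_if_k\|_2$. A later projection $P_{i\pm1}$ is the last of its kind and increases it by at most $\delta_{i\pm1}$. Therefore $\|R_if_N\|_2\le\delta_{i-1}+\delta_{i+1}$, and $\|f_N\|_2^2\le72(\|f\|_2^2-\|f_N\|_2^2)$. □

*Proof of Proposition 2.1.* Let $\ell=\lceil C\log m\rceil$ with $C$ large, and put
$$Q=4\ell+1,\qquad J=\lceil\log_2(m^2Q)\rceil,\qquad d=2JQ .$$
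For an index $i$ write $\min\{i,d-i\}=jQ+b$ with $0\le b<Q$, and call $j$ its *level*. Only the middle index $d/2$ has level $J$.

Start from a uniform flag and run independent *rounds*. In each round, draw an integer $\Lambda\ge0$ with $P(\Lambda\ge j)=2^{-j}$. Then refresh every index of level at most $\Lambda$, in order of decreasing $\min\{i,d-i\}$. After every $Q$ rounds make an *observation*: draw $u$ uniformly from $V_{Q-1}$ and $v$ uniformly from $V_{d-Q+1}^\perp$. The observations form a strictly stationary sequence.

We always have $u\in V_{d/2}$ and $v\in V_{d/2}^\perp$. The middle index is refreshed during the first $mQ$ rounds with probability at most $mQ2^{-J}\le1/m$. This proves (iii).

Given the flags, three of the $u$'s are independent and uniform in spaces of dimension $4\ell$. They are linearly dependent with probability at most $7\cdot2^{-4\ell}\le1/m$, and the same bound holds for three uniform vectors of $\mathbb F_2^d$. By invariance under $GL_d(\mathbb F_2)$, both triples are uniform once conditioned on linear independence. The $v$'s are treated in the same way, which proves (ii).

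For (i), let $A$ be an event determined by the observations up to some time, and $A'$ an event determined by those from $i$ steps later onward. Count rounds from that time, and condition on all subsequent values of $\Lambda$. These are independent of $A$ and the current flag. The function $f=P(A\mid\text{current flag})-P(A)$ has mean zero and norm at most one, and a refresh of index $k$ turns it into $P_kf$. By Lemma 2.2, if $N$ successive sweeps occur before the observations that determine $A'$, then the conditional covariance of $1_A$ and $1_{A'}$ is at most $\theta^N$ in absolute value.

*Long lags.* A round with $\Lambda\ge J$ is a sweep. Averaging over the values of $\Lambda$ gives
$$\alpha_i\le\big(1-(1-\theta)2^{-J}\big)^{iQ}\le\exp\Big(-\frac{(1-\theta)i}{2m^2}\Big).$$
For $i\ge m^3$ we have $i/m^2\ge i^{1/3}$, so $\alpha_i\le ai^{-t}$ when $m$ is large.

*Short lags.* We reorder commuting operations so that $\ell$ sweeps precede the very next observation. Call a round with $\Lambda\ge j$ a $j$-round. Let $n_j(k)$ be the number of $j$-rounds up to and including the $k$-th $(j+1)$-round. Each $j$-round is a $(j+1)$-round with probability $1/2$, independently. By Hoeffding's inequality, outside an event of probability at most $Je^{-\ell/2}$,
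$$n_j(\ell)\le4\ell=Q-1\qquad\text{for all }0\le j<J .$$
Assume this. For $1\le k\le\ell$ and an index $i$ with parameters $(j,b)$, $j<J$, put
$$h_i(k)=\min\{k+b,\ n_j(k)\},$$
and put $h_{d/2}(k)=k$. Then $h_i(k)$ is strictly increasing in $k$. It equals $k$ if $b=0$ and $n_j(k)$ if $b=Q-1$. Let $I_k$ consist of the first $h_i(k)$ refreshes of each index $i$, and let $I_0=\emptyset$.

Take two adjacent indices and list their refreshes chronologically. Those belonging to $I_k$ form an initial segment of the list, for the following reasons.

* If the levels agree, the two indices alternate, starting with the one that has the larger $b$. Its value of $h_i(k)$ exceeds the other's by $0$ or $1$.
* If the levels are $j$ and $j+1$, both indices are cut off exactly at the end of the $k$-th $(j+1)$-round.

This description also shows that each $I_k\setminus I_{k-1}$, taken in chronological order, is a sweep.

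An observation commutes with all refreshes except those of $Q-1$ and $d-Q+1$. These two indices have level $0$, so their refreshes in $I_\ell$ occur in the first $Q-1$ rounds, before the next observation. We may therefore perform $I_1,\ I_2\setminus I_1,\dots,I_\ell\setminus I_{\ell-1}$ first and all remaining operations afterwards. No noncommuting pair changes order, so the law of the observations given the initial flag is unchanged. Hence, for every $i\ge1$,
$$\alpha_i\le\theta^\ell+Je^{-\ell/2}\le am^{-3t}$$
if $C$ and $m$ are large. This covers $i<m^3$. □

## 3 Empirical approximation at low frequencies

In this section we show that, under (1.2), empirical Fourier transforms converge at a polynomial rate up to frequencies of order $\log^2m/\log\log m$. We use two known inequalities.

* If $U,U'$ are centered random elements of a separable Hilbert space, with norms at most $v$, then $|\mathbb E\langle U,U'\rangle|\le15\,\alpha(\sigma(U),\sigma(U'))\,v^2$. See [5] or [17, Lemma 3.1].
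* Martingale differences $d_i$ with values in $L^p$, $p\ge2$, satisfy $\mathbb E\|\sum d_i\|_{L^p}^2\le(p-1)\sum\mathbb E\|d_i\|_{L^p}^2$. See [13]. This includes complex $L^p$, which embeds isometrically in a real one.

For a finite signed measure $\mu$ on $X$ let $\hat\mu(w)=\int e^{\mathrm i\langle w,x\rangle}d\mu(x)$. Let $W$ be a standard Gaussian vector in $\mathbb R^n$. For $\tau\ge1$ and $p=1+\tau^2$ define
$$\|\mu\|_*=\sup_{|w|\le\tau}|\hat\mu(w)|,\qquad\|\mu\|_E=(\mathbb E|\hat\mu(W)|^p)^{1/p},\qquad\|\mu\|_H=(\mathbb E|\hat\mu(\sqrt\tau W)|^2)^{1/2}.$$
Each is at most the total variation of $\mu$. Since $|x|=1$ on $X$, for every $\sigma>0$,
$$\hat\mu(w)=e^{\sigma^2/2}\,\mathbb E\hat\mu(w+\sigma W)=e^{\sigma^2/2}\,\mathbb E\Big[\hat\mu(\sigma W)\,e^{\langle w,W\rangle/\sigma-|w|^2/(2\sigma^2)}\Big].$$
By Hölder's inequality, for $q\ge2$ the modulus of this is at most $\exp\big(\frac{\sigma^2}2+\frac{|w|^2}{2\sigma^2(q-1)}\big)(\mathbb E|\hat\mu(\sigma W)|^q)^{1/q}$. Consequently
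$$\|\mu\|_*\le\min\{e\|\mu\|_E,\ e^\tau\|\mu\|_H\}.\tag{3.1}$$
Let $\mathcal B$ be the completion of the signed measures under $\|\cdot\|_E+\|\cdot\|_H$. It is a separable Banach space, to which the three seminorms and (3.1) extend by continuity.

The idea is to apply the Doob decomposition at many scales. At each scale the martingale part shrinks in $\|\cdot\|_E$ and the predictable part shrinks in $\|\cdot\|_H$.

**Lemma 3.1.** *Let $B\ge\tau^2$ be an integer, $0<\delta<1/2$ and $0<\alpha\le1$. Let $U_1,\dots,U_{B^k}$ be centered random elements of $\mathcal B$ with $\mathbb E\|U_i\|_E^2\le u^2$ and $\|U_i\|_H\le v$. Suppose that $\alpha(\sigma(U_j:j\le i),\sigma(U_j:j>i))\le\alpha$ for all $i$. Then*
$$\mathbb E\Big\|B^{-k}\sum_iU_i\Big\|_*\le4^k\Big[eu\Big(\frac\tau{\sqrt B}\Big)^{(1-\delta)k}+e^\tau v\,\alpha^{\delta^2k}+8eu\,\alpha^{1/2-\delta}\Big].$$

*Proof.* Let $\Phi_k(u,v)$ be the supremum of the left side over all such sequences, and put $q=\tau/\sqrt B\le1$. Divide the sequence into consecutive blocks of length $B$. Let $\tilde U_i$ be the conditional expectation of $U_i$ given the earlier terms of its own block. The covariance inequality gives
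$$\mathbb E\|\tilde U_i\|_H^2=\mathbb E\langle\tilde U_i,U_i\rangle_H\le15\alpha v^2 .$$
In a given block, let $M$ be the average of $U_i-\tilde U_i$ and $A$ the average of $\tilde U_i$. Put $A'=A\,1_{\{\|A\|_H\le\alpha^\delta v\}}$ and $A''=A-A'$. The block average of the $U_i$ equals
$$M+(A'-\mathbb EA')+(A''-\mathbb EA'').$$

By the martingale inequality, $M$ satisfies the two norm bounds with $(u,v)$ replaced by $(2qu,2v)$. The second term satisfies them with $(2u,2\alpha^\delta v)$. Both are centered functions of their own block, so the two resulting sequences inherit the mixing hypothesis. Finally, $P(A''\ne0)\le15\alpha^{1-2\delta}$, so (3.1) and the Cauchy–Schwarz inequality give $\mathbb E\|A''-\mathbb EA''\|_*\le8eu\alpha^{1/2-\delta}$. Thus
$$\Phi_k(u,v)\le\Phi_{k-1}(2qu,2v)+\Phi_{k-1}(2u,2\alpha^\delta v)+8eu\alpha^{1/2-\delta}.$$

Iterate $k$ times. The remainders sum to at most $4^k\cdot8eu\alpha^{1/2-\delta}$, and $2^k$ terms $\Phi_0$ are left. By (3.1), a term reached through $j$ steps of the second kind is at most $2^k\min\{euq^{k-j},\,e^\tau v\alpha^{\delta j}\}$. Use the first bound when $j<\delta k$ and the second otherwise. □

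**Proposition 3.2.** *Fix $0<\gamma<\frac t{2t+2}$. There is $c>0$ such that the following holds with $\tau=c\log^2m/\log\log m$ and $m$ large. If the samples have law $\rho$ and satisfy (1.2), then every $\xi\in L^2_\rho$ satisfies*
$$\mathbb E\sup_{|w|\le\tau}\Big|\frac1m\sum_{i=1}^m\xi(z_i)e^{\mathrm i\langle w,x_i\rangle}-\int\xi(z)e^{\mathrm i\langle w,x\rangle}d\rho\Big|\le Cm^{-\gamma}\|\xi\|_{L^2_\rho}.$$

*Proof.* Let $\|\xi\|_{L^2_\rho}\le1$. The part of $\xi$ where $|\xi|>m$ contributes at most $2/m$, so we may assume $|\xi|\le m$. Let $U_i$ be the point mass at $x_i$ with weight $\xi(z_i)$, minus its expectation. The norm bounds of Lemma 3.1 hold with $u=2$ and $v=2m$.

Put $M=m^{t/(1+t)}$ and fix a small $\delta>0$. Let $B=\lceil(\log m)^{4/\delta}\rceil$, and let $k$ be the least integer with $B^k\ge M$. Split $\{1,\dots,m\}$ into residue classes modulo $\lceil m^{1/(1+t)}\rceil$, and pad each class with zeros to length $B^k$. Lemma 3.1 applies to each class with $\alpha=a/M$. The quantity to be estimated is at most $2B$ times the bound in that lemma.

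We have $k\sim\delta\log M/(4\log\log m)$, so $2B\cdot4^k=m^{o(1)}$. Since $\tau\le B^{\delta/2}$, the first and third terms in the bracket are $O(M^{-1/2+\delta})$. Take $c=\frac{\delta^3}8\big(\frac t{1+t}\big)^2$. Then $\delta^2k\log(1/\alpha)\sim2\tau$, so the second term is smaller than any power of $1/m$. Choosing $\delta$ small enough completes the proof. □

## 4 Error analysis

From now on we fix a continuous $2\pi$-periodic extension of $g$ to $\mathbb R$, and write $G=\|g\|_\infty\ge1$.

### 4.1 Lower estimate

Let $\sigma_1,\dots,\sigma_r$ be independent uniform signs, and define the normalized central difference
$$\Delta_{r,\epsilon}g(s)=\mathbb E\Big[\sigma_1\cdots\sigma_r\ g\Big(s+\frac\epsilon r\sum_{b=1}^r\sigma_b\Big)\Big].$$
Fix $0<\epsilon_0<1/5$ such that $g\ge1/2$ on $[1-3\epsilon_0,1]$.

**Theorem 4.1.** *Let $m$ be large, $r\ge C_0\log^2m$ an integer, $0<\epsilon\le\epsilon_0$ and $|s|\le1-2\epsilon$. There is an admissible problem in dimension $2r+2$, with strictly stationary samples, $|y|\le1$ and $\rho_X$ of full support, such that for every $\lambda>0$,*
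$$P\Big(\|f_{\mathbf z}-f_\rho\|\ge c\,|\Delta_{r,\epsilon}g(s)|-Cm^{-1/2}\Big)\ge\frac1{12}.$$
*The constants and the threshold on $m$ do not depend on $r,\epsilon,s$.*

*Proof.* We build a function $h$ that is nearly an eigenfunction of both $L_K$ and the normalized kernel matrix, with a larger eigenvalue for the matrix. The network then underestimates a target close to a multiple of $h$.

**Step 1: the inputs.** Put $\Delta=\Delta_{r,\epsilon}g(s)$ and $\bar g=\mathbb Eg(s+\frac\epsilon r\sum\sigma_b)$. Choose signs $\iota,\varsigma$ with $\iota\bar g=|\bar g|$ and $\iota\varsigma\Delta=|\Delta|$. Choose $p,p'\in\mathbb R^2$ with $|p|^2=|p'|^2=1-\sqrt2\epsilon$ and $\langle p,p'\rangle=s$, and put $\varrho^2=\sqrt2\epsilon/r$.

We use the two orthonormal bases familiar from Bell inequalities [3]. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$, and let $e'_0=(e_0+e_1)/\sqrt2$ and $e_1'=(e_0-e_1)/\sqrt2$. Then $\langle e_j,e'_k\rangle=(-1)^{jk}/\sqrt2$.

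Take $(u_i,v_i)$ from Proposition 2.1, padded with zeros to length $r$. Independently for each $i$, choose type I or II with equal probability. Then choose a *mask* $\omega_i\in\{\pm1\}^r$, uniformly subject to $\prod_b\omega_{ib}=1$ for type I and $\prod_b\omega_{ib}=\varsigma$ for type II. Define the unit vector
$$x_i=\begin{cases}\big(p,\ (\varrho\,\omega_{ib}\,e_{u_{ib}})_{b\le r}\big)&\text{for type I},\\ \big(p',\ (\varrho\,\omega_{ib}\,e'_{v_{ib}})_{b\le r}\big)&\text{for type II}.\end{cases}$$
Finally, independently with probability $1/m$, replace $x_i$ by a uniform point of the sphere. This gives full support, and it changes each expectation in Step 2 by only $O(1/m)$. Independent randomization preserves stationarity and does not increase the mixing coefficients.

Let $h=\iota$ on the finitely many points of type II, and $h=1$ elsewhere.

**Step 2: the two eigenvalues.** Put $H(x,x')=h(x)h(x')K(x,x')$. Two points of different types, built from $u$ and $v$, have inner product $s+\frac\epsilon r\sum_b\omega_b\omega'_b(-1)^{u_bv_b}$. When one of the masks is random, the summands are uniform subject to their product being $\varsigma(-1)^{u\cdot v}$. So the average of $H$ over one mask is
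$$|\bar g|+(-1)^{u\cdot v}|\Delta| .\tag{4.1}$$
For two points of type I the same average is $\Psi(u+u')$, and for two of type II it is $\Psi(v+v')$, where
$$\Psi(w)=\mathbb E\Big[g\Big(1-\sqrt2\epsilon+\varrho^2\sum_{b:\,w_b=0}\sigma_b\Big)\ \Big|\ \prod_b\sigma_b=1\Big]\ge\frac12 .$$
Let $\bar\Psi$ be the mean of $\Psi$ over $\mathbb F_2^d$, and set
$$\mu_0=\tfrac12(\bar\Psi+|\bar g|)\in[\tfrac14,G],\qquad\mu_1=\mu_0+\tfrac12|\Delta| .$$

Suppose $x$ is built from a nonzero vector, which fails with probability $O(1/m)$. For an independent $x'$ of the other type, Proposition 2.1(ii) shows that the sign in (4.1) has mean $O(1/m)$. For $x'$ of the same type, $\Psi$ has mean $\bar\Psi+O(1/m)$. Hence $h(x)L_Kh(x)=\mu_0+O(1/m)$, and
$$\|L_Kh-\mu_0h\|^2\le C/m.\tag{4.2}$$

Within the sample, in contrast, all the signs in (4.1) equal $1$ outside an event of probability at most $1/m$. Let $i,j,l$ be distinct, and average over the masks and types of $x_j$ and $x_l$. This gives
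$$\mathbb E\,(H(x_i,x_j)-\mu_1)(H(x_i,x_l)-\mu_1)=\tfrac14\mathbb E\,(\Psi(w_i+w_j)-\bar\Psi)(\Psi(w_i+w_l)-\bar\Psi)+O(1/m),$$
where $w$ stands for $u$ or $v$ according to the type of $x_i$. By Proposition 2.1(ii), the right side is $O(1/m)$.

Let $Sf=(f(x_i))_{i\le m}$ and $\mathbf K=\frac1m(K(x_i,x_j))_{i,j\le m}$. Let $\langle\cdot,\cdot\rangle_m$ be $1/m$ times the Euclidean inner product. Triples with a repeated index form a fraction $O(1/m)$ of all triples, so
$$\mathbb E\|\mathbf KSh-\mu_1Sh\|_m^2\le C/m.\tag{4.3}$$

**Step 3: the outputs.** With $k=\lceil\beta\rceil$ and independent uniform signs $\zeta_i$, put
$$f_\rho=\tfrac12(L_K/G)^kh,\qquad y_i=f_\rho(x_i)+\tfrac12\zeta_i .$$
The operator $L_K$ has norm at most $G$ on both $L^\infty$ and $L^2_{\rho_X}$. Therefore $|y|\le1$ and the Prior Condition holds. Let $\vartheta=\frac12(\mu_0/G)^k$, so that $c\le\vartheta\le\frac12$. By (4.2), $\|f_\rho-\vartheta h\|\le C/\sqrt m$. Define
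$$\mathbf e=Sf_\rho-\frac\vartheta{\mu_1}\mathbf KSh,\qquad\mathbf e'=SL_Kh-\mu_0Sh .$$
By (4.2), (4.3) and Markov's inequality, there is $C_1\ge1$ such that $\|\mathbf e\|_m,\|\mathbf e'\|_m\le C_1/\sqrt m$ with probability at least $9/10$. Condition on inputs with this property.

**Step 4: the error.** The solution of (1.1) is $m\mathbf c_{\mathbf z}=(\lambda I+\mathbf K^2)^{-1}\mathbf K\mathbf y$. Hence
$$\langle f_{\mathbf z},h\rangle_{L^2_{\rho_X}}=\langle\mathbf y,\phi\rangle_m,\qquad\phi=(\lambda I+\mathbf K^2)^{-1}\mathbf K\,SL_Kh .$$
For every $\lambda>0$ we have $\|\mathbf K\phi\|_m\le\|SL_Kh\|_m\le\mu_0+C_1/\sqrt m$. Let $\Sigma=\|\phi\|_m/\sqrt m$, which is the standard deviation of $\langle\zeta,\phi\rangle_m$. Then $\langle f_\rho-f_{\mathbf z},h\rangle=D-\frac12\langle\zeta,\phi\rangle_m$, where
$$D=\langle f_\rho,h\rangle-\frac\vartheta{\mu_1}\langle Sh,\mathbf K\phi\rangle_m-\langle\mathbf e,\phi\rangle_m\ \ge\ \vartheta\Big(1-\frac{\mu_0}{\mu_1}\Big)-\frac C{\sqrt m}-C_1\Sigma .$$
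The Paley–Zygmund inequality gives $P(|\langle\zeta,\phi\rangle_m|\ge\Sigma/2)\ge3/16$. By symmetry of $\zeta$, with conditional probability at least $3/32$,
$$|\langle f_\rho-f_{\mathbf z},h\rangle|\ge|D|+\frac\Sigma4\ge\frac{D+C_1\Sigma}{4C_1}\ge c|\Delta|-\frac C{\sqrt m}.$$
Since $\|h\|=1$ and $\frac9{10}\cdot\frac3{32}>\frac1{12}$, the theorem follows. □

### 4.2 Upper estimate

Let $E_N(g)$ be the uniform distance from $g$ to the trigonometric polynomials of degree at most $N$.

**Theorem 4.2.** *Fix $0<\gamma<\frac t{2t+2}$. There are constants $c,C,C_2$ such that the following holds for large $m$. Put*
$$N=\Big\lfloor\frac{c\log^2m}{\log\log m}\Big\rfloor,\qquad\varepsilon_m=E_N(g)+m^{-\gamma},\qquad\lambda=2C_2\varepsilon_m .$$
*Then every admissible problem satisfies $\|f_{\mathbf z}-f_\rho\|\le C\varepsilon_m^{\min\{\beta,1\}/2}$ with confidence $1-\eta$.*

*Proof.* For $\xi\in L^2_\rho$ define
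$$D(\xi)=\sup_x\Big|\frac1m\sum_i\xi(z_i)K(x,x_i)-\mathbb E\,\xi(z_1)K(x,x_1)\Big|,$$
$$D_2=\sup_{x,x'}\Big|\frac1m\sum_iK(x,x_i)K(x',x_i)-\mathbb E\,K(x,x_1)K(x',x_1)\Big| .$$
Replace $g$ by its best trigonometric approximation of degree $N$, whose coefficients are at most $2G$ in modulus. The resulting expressions involve at most $(2N+1)^2$ frequencies $jx+j'x'$, each of length at most $2N$. Proposition 3.2, applied with a slightly larger exponent, gives
$$\mathbb ED(\xi)\le C\varepsilon_m\|\xi\|_{L^2_\rho},\qquad\mathbb ED_2\le C\varepsilon_m .$$

Let $\psi=(\lambda I+L_K^2)^{-1}L_Kf_\rho$ and $f_\lambda=L_K\psi$. By the spectral theorem and the Prior Condition,
$$\|f_\lambda-f_\rho\|^2+\lambda\|\psi\|^2=\langle\lambda(\lambda I+L_K^2)^{-1}f_\rho,f_\rho\rangle\le C\lambda^{\min\{\beta,1\}}.\tag{4.4}$$
Put $c_i^*=\psi(x_i)/m$ and $\Omega(\mathbf c)=m\sum c_i^2\ge(\sum|c_i|)^2$. By Markov's inequality there is a constant $C_2$, independent of $\lambda$, such that with confidence $1-\eta$,
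$$D_2\le C_2\varepsilon_m,\qquad D(y)\le C_2\varepsilon_m,\qquad D(\psi)\le C_2\varepsilon_m\|\psi\|,\qquad\Omega(\mathbf c^*)\le C_2\|\psi\|^2 .$$
Take $\lambda=2C_2\varepsilon_m$, which is at most $1$ for large $m$. On this event, every $\mathbf c$ satisfies
$$\Big|\frac1m\sum_i\big(f_{\mathbf c}(x_i)^2-2y_if_{\mathbf c}(x_i)\big)-\|f_{\mathbf c}-f_\rho\|^2+\|f_\rho\|^2\Big|\le D_2\Omega(\mathbf c)+2D(y)\sqrt{\Omega(\mathbf c)}\le\lambda\Omega(\mathbf c)+\frac\lambda2 .$$
Comparing $\mathbf c_{\mathbf z}$ with $\mathbf c^*$ in (1.1) yields
$$\|f_{\mathbf z}-f_\rho\|^2\le\|f_{\mathbf c^*}-f_\rho\|^2+2\lambda\Omega(\mathbf c^*)+\lambda .$$
Finally $\|f_{\mathbf c^*}-f_\lambda\|\le D(\psi)\le\lambda\|\psi\|$, and (4.4) completes the proof. □

## 5 Learning rates

A function is *Gevrey of order $\nu$* on an open interval if it is smooth and, on each compact subinterval, $|g^{(k)}|\le C^{k+1}(k!)^\nu$ for some $C$ and all $k$. To use Theorem 4.1 we must recover this regularity from finite differences. The localization below is the classical one from [9, Section 8.4].

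**Lemma 5.1.** *Suppose that $|\Delta_{r,\epsilon}g(s)|\le Ce^{-c\sqrt r}$ for all $r\ge1$, $0<\epsilon\le\epsilon_0$ and $|s|\le1-2\epsilon$. Then $g$ is Gevrey of order $2$ on $(-1,1)$.*

*Proof.* Fix $0<\delta\le\epsilon_0$. For $N\ge1$ take a smooth function $\chi$, equal to $1$ on $[-1+4\delta,1-4\delta]$ and supported in $[-1+3\delta,1-3\delta]$, with $|\chi^{(j)}|\le(CN)^j$ for $j\le2N$. It is obtained by convolving an indicator with $2N$ bumps of width comparable to $\delta/N$.

For large $\xi>0$ put $r=\lfloor2\delta\xi/\pi\rfloor$ and $\epsilon=\pi r/(2\xi)\le\delta$. Define
$$Af(s)=\mathbb Ef\Big(s+\frac\epsilon r\sum_{b=1}^r\sigma_b\Big),\qquad F(s)=g(s)e^{-\mathrm i\xi s}.$$
Since $e^{-\mathrm i\pi\sigma_b/2}=-\mathrm i\sigma_b$, we have $|AF|=|\Delta_{r,\epsilon}g|$. Let $s\in\operatorname{supp}\chi$ and $1\le j\le N$. By Hoeffding's inequality, the random shift in $A^{j-1}$ exceeds $\delta$ in modulus with probability at most $2e^{-r/(2N)}$. Hence
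$$|A^jF(s)|\le Ce^{-c\sqrt r}+2Ge^{-r/(2N)}\le(CN^2/r)^N,$$
where we used $e^{-x}\le k!/x^k$ with $k=2N$ and $k=N$.

Taylor's formula gives $\|(I-A)f\|_{L^1}\le\|f''\|_{L^1}/r$, so $\|(I-A)^N\chi\|_{L^1}\le(CN^2/r)^N$. The operator $A$ is symmetric, and therefore
$$\int\chi F=\int F\,(I-A)^N\chi-\sum_{j=1}^N(-1)^j\binom Nj\int\chi\,A^jF .$$
It follows that $|\widehat{\chi g}(\xi)|\le(CN^2/|\xi|)^N$ for $|\xi|\ge C$, with $C$ independent of $N$.

Take $N=k+2$ and split the Fourier inversion integral at $|\xi|=CN^2$. For $|s|<1-4\delta$ we obtain $|g^{(k)}(s)|\le C(CN^2)^{k+1}\le C'^{\,k+1}(k!)^2$. Since $\delta$ was arbitrary, the lemma is proved. □

**Theorem 5.2.** *Let $g\in C[-1,1]$ with $g(1)=1$, and let $a,t,\beta>0$.*

(1) *If $g$ extends to a Gevrey function of order $\nu<2$ on a neighborhood of $[-1,1]$, then*
$$\mathcal R_m(g)=O(m^{-\gamma})\qquad\text{for every }\ \gamma<\frac{t\min\{\beta,1\}}{4(t+1)} .$$

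(2) *If $\mathcal R_m(g)=O(m^{-\gamma})$ for some $\gamma>0$, then $g$ is Gevrey of order $2$ on $(-1,1)$. This remains true if the worst case is taken only over strictly stationary samples with $|y|\le1$ and $n\le C\log^2m$.*

*Proof.* **Case (1).** We may assume $\nu>1$. Multiplying by a Gevrey cutoff function [14] gives a periodic extension of order $\nu$. Its Fourier coefficients are $O(\exp(-c|k|^{1/\nu}))$, so $E_N(g)\le C\exp(-cN^{1/\nu})$. For $N$ as in Theorem 4.2 we have $N^{1/\nu}/\log m\to\infty$. Thus $E_N(g)$ is smaller than any power of $1/m$, and Theorem 4.2 gives the rate.

**Case (2).** For large $r$, apply Theorem 4.1 with $m=\lfloor\exp\sqrt{r/C_0}\rfloor$. It gives
$$|\Delta_{r,\epsilon}g(s)|\le C\big(\mathcal R_m(g)+m^{-1/2}\big)\le Ce^{-c\sqrt r},$$
uniformly in $\epsilon$ and $s$. The remaining values of $r$ are absorbed into the constant, and Lemma 5.1 applies. □

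**Corollary 5.3.** *Let $a,t,\beta>0$.*

(1) *Let $g(s)=\operatorname{sgn}(s)|s|^p$ with $0<p<1$, or let $g(s)=\max\{s,0\}$ and $p=1$. For large $m$,*
$$c\,(\log m)^{-2p-1}\le\mathcal R_m(g)\le C\Big(\frac{\sqrt{\log\log m}}{\log m}\Big)^{p\min\{\beta,1\}} .$$

(2) *Let $g(s)=\exp(1-s^{-b})$ for $s>0$ and $g(s)=0$ for $s\le0$. Then $\mathcal R_m(g)$ decays polynomially if $b>1$, and does not if $0<b<1$.*

(3) *Let $\nu>2$ and $g(s)=g_0+\sum_{k\ge1}e^{-k^{1/\nu}}\cos ks$, with the constant $g_0$ chosen so that $g(1)=1$. Then $\mathcal R_m(g)=\exp\big(-(\log m)^{2/\nu+o(1)}\big)$.*

*Proof.* In (1) and (3) we apply Theorem 4.1 with $s=0$ and $r=C_0\log^2m+O(1)$, using $\mathbb E[\sigma_1\cdots\sigma_re^{\mathrm i\xi\sum\sigma_b}]=(\mathrm i\sin\xi)^r$.

(1) We have $\operatorname{sgn}(s)|s|^p=c_p\int_0^\infty\sin(\xi s)\,\xi^{-1-p}d\xi$ with $c_p>0$. So for odd $r$,
$$|\Delta_{r,\epsilon_0}g(0)|=c_p\Big(\frac{\epsilon_0}r\Big)^p\Big|\int_0^\infty\frac{\sin^r\xi}{\xi^{1+p}}\,d\xi\Big|\ge c\,r^{-p-1/2}.$$
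For the last step, pair $\xi$ with $\xi+\pi$ in each period to obtain a nonnegative integrand, and keep only $|\xi-\pi/2|\le r^{-1/2}$. For $\max\{s,0\}=(s+|s|)/2$, take $r$ even and use $|s|=\frac2\pi\int_0^\infty(1-\cos\xi s)\,\xi^{-2}d\xi$. The integrand $\xi^{-2}\sin^r\xi$ is then already nonnegative, and the same bound holds with $p=1$. The upper bounds follow from Theorem 4.2 and Jackson's estimate $E_N(g)=O(N^{-p})$ for a Hölder extension.

(2) This function is Gevrey of order $1+1/b$ on $\mathbb R$ [14], which settles $b>1$. All its derivatives vanish at $0$. If it were Gevrey of order $2$, Taylor's formula would give $g(s)\le\inf_kC^{k+1}k!\,s^k\le C'e^{-c/s}$ for small $s>0$. This is false when $b<1$.

(3) For even $r$ we have $|\Delta_{r,\epsilon}g(0)|=\sum_ke^{-k^{1/\nu}}\sin^r(k\epsilon/r)$. Keep only the term $k=\lceil\pi r/(2\epsilon_0)\rceil$ and take $\epsilon=\pi r/(2k)$. This gives $\mathcal R_m(g)\ge\exp(-C(\log m)^{2/\nu})$. The upper bound follows from Theorem 4.2, since $E_N(g)\le C\exp(-N^{1/\nu}/2)$. □

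**Remark 5.4.** Theorem 5.2(1) reaches beyond the Kernel Condition. Let $\rho_X$ be uniform, and expand $g=\sum_ka_{k,n}P_{k,n}$ in Gegenbauer polynomials with $P_{k,n}(1)=1$. The addition formula gives $\kappa^2=\sum_k|a_{k,n}|$. For $|s|<1$, $P_{k,n}(s)\to s^k$ uniformly in $k$ as $n\to\infty$ [15]. If $\kappa$ stays bounded, passing to a subsequence gives $g(s)=\sum a_ks^k$ on $(-1,1)$ with $\sum|a_k|<\infty$. Thus [17] gives no dimension-free rate for $\tanh(2s)/\tanh2$, which has a pole at $\mathrm i\pi/4$, or for the functions of Corollary 5.3(2) with $b>1$. Theorem 5.2 covers both. For $\beta\le1$ its limiting exponent is at least half of the exponent $\beta\min\{t,1\}/4$ in [17]. We do not claim that it is optimal.

**Remark 5.5.** The loss of polynomial rates needs both indefiniteness and dependence: it cannot occur with independent samples [16], or with positive definite kernels and bounded outputs [17]. Our lower bounds concern the algorithm (1.1) with a nonrandom $\lambda$, on problems whose dimension grows with $m$. They are not minimax bounds over all estimators. We leave open whether Gevrey order exactly two is sufficient, because of the factor $\log\log m$ in Proposition 3.2, and what regularity is necessary at $s=\pm1$.
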